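\documentclass[aps,prx,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\A}{\mathsf{A}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defin}{Definition}

\begin{document}

\title{Logarithmic Cut Growth and the Capacity of Quantum Networks with Bounded Repeaters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The flooding capacity of a well-connected quantum network does not decay with the separation $L$ of its users. It is defined, however, by letting the number $n$ of uses of each link diverge first, so the repeaters may have to grow with $L$. We determine how much network is needed to keep them bounded, assuming ideal local operations and free classical communication. On any doubly periodic network with finitely many types of link, each of finite positive capacity, distant users can attain any fixed fraction $1-\delta$ of the flooding capacity with error $e^{-\Omega(n)}$, uniformly in $L$. At distance $t$ from the nearer user, the protocol occupies a width of only $O(1+n^{-1}\log t)$. For bosonic links whose thermal noise is bounded below, this logarithmic cut growth is necessary for every adaptive protocol in every architecture with bounded link lengths. For such links and large $n$, a square-lattice corridor of width $w$ has range $e^{\Theta(nw)}$, whether it is to deliver one ebit or nearly its full min-cut rate. The main ingredient is a quantum memory on a line of $w$ qubits with nearest-neighbour gates. Under sufficiently weak local stochastic Pauli noise, it has rate arbitrarily close to one and failure probability $e^{-\Omega(w)}$ per time step.
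\end{abstract}
\maketitle

\section{Introduction}

A fibre of transmissivity $\eta$ distributes at most $-\log_2(1-\eta)$ ebits per use~\cite{PLOB}, and so long-distance quantum communication needs a network. When all routes are used at once, the achievable rate is the flooding capacity, the least total capacity of a cut between the users~\cite{End2End,AzumaKato}. Harney and Pirandola~\cite{HP} studied this quantity on weakly-regular lattices and made \emph{end-to-end distance independence} a design goal. Their mechanism is \emph{cut growth}: cuts contain more links as they move away from a user, so that the minimum cut stays next to the user. Dense random networks behave in the same way numerically~\cite{ZZ}.

This notion of distance independence takes two limits in a particular order. The users are fixed, the number $n$ of uses of each link tends to infinity, and only then does the separation $L$ grow. An actual network is built in the opposite order. Its repeaters have a fixed size, and its links retain a small probability of an undetected error, which accumulates along every route. On a chain of depolarising links, for example, $n$ must grow as $\log L$~\cite{MPS}.

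Other routes can help. Heralded failures can be avoided by percolation~\cite{ACL}. Undetected errors can be corrected by spreading a one-dimensional fault-tolerant circuit over a two-dimensional network, as proposed in Refs.~\cite{Perseguers,Mazurek}. Harley and K\"onig~\cite{HK} proved in this way that a grid of noisy constant-size devices, of width $\mathrm{poly}(\log L)$, creates one Bell pair at distance $L$. In three dimensions $O(\log^2L)$ qubits per cross-section suffice, while $\Omega(\log L)$ are necessary~\cite{RBH,ChoeKonig}.

Two questions remain. Can repeaters of bounded size attain the flooding capacity itself at every distance? And how fast must the cuts grow for this to be possible? We show that on lattices the answer to the first question is yes, and that under thermal noise the answer to the second is logarithmically. Both answers rest on a one-dimensional quantum memory with nearly unit rate and an exponentially long lifetime.

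Section~\ref{sec:model} describes the model. Section~\ref{sec:results} states the results and explains the method, and Section~\ref{sec:comp} compares them with earlier protocols. Complete proofs are in the Supplementary Material.

\section{Quantum Networks with Bounded Repeaters}\label{sec:model}

\subsection{Protocols and Flooding Capacities}

A network $\mc N=(P,E)$ carries a quantum channel on each link $e\in E$. We write $\mc C_e$ for its two-way assisted quantum capacity. A cut between users $\bs a,\bs b\in P$ is a bipartition of $P$ that separates them, and its cut-set $\tilde C$ consists of the links that cross it. The flooding capacity is
\begin{equation}
\mc C^m=\min_{\tilde C}\sum_{e\in\tilde C}\mc C_e .
\end{equation}
It is achievable as $n\to\infty$, and for pure-loss fibres no protocol exceeds it~\cite{End2End}.

An \emph{$n$-use protocol} uses each link at most $n$ times, together with arbitrary adaptive local operations and classical communication. Its \emph{error} is the trace distance between the users' final state and the intended Bell pairs. Local operations are ideal except where stated otherwise, and classical processing is always ideal. In our protocols a repeater handles $O(n)$ channel uses and $O(n)$ qubits, so $n$ measures its size.

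\subsection{Lattices and Corridors}

A \emph{lattice} is a connected graph drawn in the plane, invariant under two independent translations, with finitely many nodes and links per unit cell. Links may cross. Their channels come from a finite set with $0<\mc C_e<\infty$, and need not be assigned periodically. The honeycomb, hexagonal and Manhattan graphs of Ref.~\cite{HP} are examples.

A \emph{corridor} of width $w$ and length $L$ consists of $w$ parallel chains of $L$ links from $\bs a$ to $\bs b$, with a link between corresponding repeaters of adjacent chains. All links carry the same channel, of capacity $0<\mc C<\infty$. Here $\mc C^m=w\mc C$, and every cross-section is a minimum cut.

\section{Cut Growth and Distance Independence}\label{sec:results}

\subsection{Optimal Performance of Lattice Networks}

\begin{theorem}\label{thm:lattice}
Fix a lattice and $\delta\in(0,1)$. There are constants $c,C,n_0,L_0>0$ with the following property. For every $n\ge n_0$ and every pair of users at distance $L\ge L_0$, some $n$-use protocol delivers at least $(1-\delta)n\,\mc C^m$ ebits with error at most $e^{-cn}$. Each node that takes part lies within distance
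\begin{equation}\label{eq:profile}
C\left(1+\frac{\ln(1+t)}{n}\right)
\end{equation}
of some point of the line segment from $\bs a$ to $\bs b$, where $t$ is the distance of that point from the nearer user.
\end{theorem}

Thus one value of $n$ serves all distances. On a lattice there is spare capacity away from the users, which could be spent on error correction. In a corridor there is none, and yet the min-cut rate is still attained.

\begin{theorem}\label{thm:corridor}
Fix a channel with $0<\mc C<\infty$ and $\delta\in(0,1)$. There are $c,n_0>0$ such that, for all $n\ge n_0$ and $w,L\ge1$, the corridor has an $n$-use protocol delivering at least $(1-\delta)nw\,\mc C$ ebits with error at most $Le^{-cnw}$.
\end{theorem}

\subsection{Thermal-Loss Quantum Networks}

Take the vacuum variance to be $1/2$. A single-mode bosonic link has \emph{noise at least $\sigma^2$}, where $0<\sigma^2\le1$, if it equals some channel followed by a random Gaussian displacement of variance $\sigma^2$ in each quadrature. A thermal-loss fibre with $\bar n$ environmental photons qualifies whenever $(1-\eta)\bar n\ge\sigma^2$.

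\begin{theorem}\label{thm:converse}
Consider any network whose links have noise at least $\sigma^2$. Suppose the users are separated by $M$ cuts with pairwise disjoint cut-sets, each of at most $w$ links. Then the output of every $n$-use protocol, with no energy constraint, is within trace distance $2^{nw+1}M^{-\sigma^2/4}$ of a separable state.
\end{theorem}

For such links and $n\ge n_0$, Theorems~\ref{thm:corridor} and~\ref{thm:converse} show that the greatest length of a corridor that works with error $1/4$ is
\begin{equation}
L_{\max}=e^{\Theta(nw)} .
\end{equation}
This holds both for a single ebit and for a fraction $1-\delta$ of the min-cut rate. As far as range is concerned, the number of repeaters across the corridor and the size of each repeater are interchangeable. The profile in Eq.~\eqref{eq:profile} is also optimal.

\begin{corollary}\label{cor:growth}
Let all links have noise at least $\sigma^2$ and length at most $d$. Suppose an $n$-use protocol delivers one ebit with error at most $1/4$ over distance $L$. For $0<t\le L$, consider the cuts defined by the discs of radii $0,d,2d,\ldots<t$ about a user. At least half of them contain at least
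\begin{equation}
\frac{\sigma^2\log_2(t/2d)-12}{4n}
\end{equation}
links. In particular, a network of bounded degree needs $\Omega(n^{-1}L\ln L)$ nodes.
\end{corollary}

For $n_0\le n\le\ln L$, Theorem~\ref{thm:lattice} uses $O(n^{-1}L\ln L)$ nodes. No architecture covered by Corollary~\ref{cor:growth} can therefore improve on a lattice by more than a constant factor in the number of repeaters.

\subsection{Quantum Memory on a Line}

A \emph{line circuit} is a non-adaptive circuit of nearest-neighbour Clifford gates and $Z$ measurements on a row of qubits. Noise has \emph{strength $p$} if it consists of Pauli errors and flipped outcomes, and any $s$ given locations are all faulty with probability at most $p^s$. At the end, a decoder computes a Pauli correction from the outcomes.

\begin{theorem}\label{thm:line}
Fix $\delta\in(0,1/2]$ and an integer $q\ge1$. There are constants $p_0,c,C,w_0,L_0>0$ such that the following hold for noise of strength $0<p\le p_0$.
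\begin{itemize}
\item[(a)] For every $w\ge w_0$ there is an integer $\tau\le w^{14}$ such that, for every multiple $T$ of $\tau$, a line circuit with at most $w$ wires and depth $T$ protects at least $(1-\delta)w$ qubits. If its first and last $\tau$ layers are free of faults, decoding fails with probability at most $Tp^{cw}$.
\item[(b)] For every $L\ge L_0$, a line circuit of depth $T\in[L/2,L]$ carries $q$ unencoded qubits from its first $q$ input wires to its first $q$ output wires. With faults allowed in every layer, decoding fails with probability at most $p^{1/4}$. Layer $t$ has at most $C\left(1+\ln t'/\ln(1/p)\right)$ wires, where $t'=\min(t,T+1-t)$.
\end{itemize}
\end{theorem}

The exponent in (a) has the best possible order, since noise of strength $p$ can depolarise an entire layer with probability $p^w$.

We sketch the method. Ordinary concatenation treats a failed inner block as wholly lost, and so gives up a constant factor in the error exponent at each level. We never make this simplification. Instead, the inner levels serve only to force the faults of an undetected harmful pattern into clumps. There are just $2^{O(s)}$ clumped patterns of $s$ faults starting at a given time, with a constant that does not depend on the number of levels. A random outer code with $\Theta(\delta w)$ checks then detects all of them up to a weight proportional to $w$.

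The checks of a random code are dense, and they must be measured without spreading errors. To do this, we re-encode each block with an independent random Clifford operator after every piece of the circuit. A short faulty stretch of the circuit is then statistically independent of the encoding around it. Its effect on the encoded qubits is either trivial or uniformly random, and a uniformly random error is almost always detected.

The randomisation is Kilian's device for group products~\cite{Kilian}, combined with error detection by random Clifford operators~\cite{ABE}. Growing block sizes that preserve the rate come from Refs.~\cite{YK,GB}. The sum over irreducible undetected errors follows Ref.~\cite{DKP}, and multiscale analysis of faults goes back to G\'acs~\cite{Gacs}. The passage from circuits to networks is that of Refs.~\cite{Perseguers,Mazurek,HK}.

\section{Comparison with Earlier Protocols}\label{sec:comp}

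Since every operation in Theorem~\ref{thm:line}(b) may be faulty, it also applies to noisy repeaters.

\begin{corollary}\label{cor:noisy}
Consider a square grid with one Bell pair per link and at most four qubits per node. Let all preparations, gates and measurements suffer noise of sufficiently small strength $p$. Then a grid of size $\Theta(L)\times O(\log L)$ creates a Bell pair over distance $\Theta(L)$ in constant quantum depth, up to a Pauli correction computed from the outcomes, with error $p^{\Omega(1)}$ uniformly in $L$.
\end{corollary}

This reduces the polylogarithmic width of Harley and K\"onig~\cite{HK} to a logarithm. It also meets, already in two dimensions, the $\Omega(\log L)$ lower bound of Choe and K\"onig~\cite{ChoeKonig}, whose three-dimensional construction uses $\Theta(\log^2L)$ qubits per cross-section.

The closest earlier memory is that of Gidney and Bergamaschi~\cite{GB}. On a line of $w$ qubits it has rate above $1/20$ and error $\exp(-\exp\Omega(\log^{1/3}w))$ per cycle. It also has an efficient decoder and supports universal computation, neither of which we claim. Theorem~\ref{thm:line}(a) has rate $1-\delta$ and error $e^{-\Omega(w)}$, an error scaling known with long-range connectivity~\cite{Bharti}. The bounds on geometrically local codes~\cite{BT} and on memories with shallow decoding circuits~\cite{BFS} do not apply, because our checks are measured by deep circuits.

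For finite-dimensional channels, logarithmic lower bounds were proved in Refs.~\cite{FMS,ChoeKonig,MPS}. One argument there is to wait for a cut that happens to break entanglement. Theorem~\ref{thm:converse} adapts this argument to Gaussian noise.

\section{Conclusion}

The flooding capacity of a lattice remains distance independent when the repeaters have bounded size. Under thermal noise, the price is a cut growth of order $n^{-1}\log t$, which is both sufficient on lattices and necessary in general.

Our constants have not been optimised and are far from practical. The circuits are shown to exist by random choice, and we use minimum-weight decoding. The capacity statements assume ideal repeaters, and the converse requires nonzero thermal noise. It would be valuable to find explicit circuits with useful thresholds, and to decide which irregular networks with logarithmic cut growth perform as well as lattices.

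\newpage
\begin{center}\large\bf Supplementary Material\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

Section~\ref{s:circ} constructs the line circuits. Section~\ref{s:faults} analyses their faults and proves Theorem~\ref{thm:line}. Section~\ref{s:net} turns the circuits into network protocols, and Section~\ref{s:conv} proves the converse. Pauli and Clifford operators are taken up to phase.

\section{Randomised Line Circuits}\label{s:circ}

\subsection{Fault Patterns and Decoding}

A layer of a line circuit consists of disjoint operations. Each is a Hadamard gate, a phase gate, a CNOT between adjacent wires, or a non-destructive $Z$ measurement. Between layers, wires may be added or discarded at the right-hand end.

A \emph{location} is one wire in one layer. A \emph{pattern} $f$ assigns to each location a Pauli operator, applied after the layer, and a bit, added to the outcome if there is one. Patterns form a vector space over $\mathbb F_2$. The locations with a nonzero value are the \emph{faults} of $f$, and their number is its weight $|f|$.

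Our circuits have \emph{protected wires}, and \emph{detectors}, which are parities of outcomes. In the absence of faults, all detectors vanish and the circuit acts as the identity on the protected wires, whatever the state of the inputs and added wires. By propagation of Pauli operators, a pattern $f$ produces detector values $\partial f$ and a Pauli error $\Lambda f$ on the protected wires. Both are linear in $f$.

\begin{defin}
A pattern is \emph{silent} if $\partial f=0$, and \emph{harmful} if $\Lambda f$ is not the identity. A nonzero silent pattern is \emph{irreducible} if no restriction to a nonempty proper subset of its faults is silent. A harmful irreducible pattern is \emph{critical}.
\end{defin}

The decoder finds a pattern $\hat f$ of least weight with $\partial\hat f=\partial f$, and applies $\Lambda\hat f$.

\begin{lemma}\label{lem:peierls}
Decoding fails with probability at most $\sum_g(2\sqrt p)^{|g|}$, where $g$ runs over the critical patterns. If some locations are known to be free of faults, the decoder and the sum may be restricted to patterns that avoid them.
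\end{lemma}

\begin{proof}
The silent pattern $f+\hat f$ splits into irreducible patterns with disjoint supports. If decoding fails, one of them, say $g$ with support $S$, is harmful. The pattern $\hat f+g$ has the observed detector values, and it equals $f$ on $S$ and $\hat f$ elsewhere. By minimality, $f$ has at least as many faults in $S$ as $\hat f$. Every location of $S$ is a fault of $f$ or of $\hat f$, so at least half of $S$ is faulty in $f$. This has probability at most $2^{|S|}p^{|S|/2}$.
\end{proof}

\subsection{One Level of Simulation}

Fix integers $k,r,h\ge2$ and let $\ell=k+2r+1$. Let $\A$ be a line circuit whose width is a multiple of $k$. We build a line circuit that simulates it.

\emph{Blocks, steps and cells.} Each group of $k$ consecutive wires of $\A$ becomes a \emph{block} of $\ell$ wires. From left to right, a block has $k$ \emph{data} wires, $r$ \emph{checks} and $r+1$ \emph{ports}. There is one port for each check and one spare port. The data wires and checks form the \emph{core} of the block.

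Split each layer of $\A$ into $k+2$ \emph{steps}. Step $i\le k$ performs the operations inside a block whose leftmost wire is its $i$th wire. The last two steps perform the CNOTs that cross the right boundary of an odd block and of an even block, respectively. A block thus takes part in at most one operation per step.

Each step lasts $h$ \emph{ticks}. A \emph{cell} is one block during one tick, with one exception: two blocks joined by a CNOT form a single \emph{double cell} in the first tick of that step.

\emph{The bare circuit.} Each cell measures its ports, applies a Clifford operator $G$, and measures its ports again. The operator $G$ consists of:
\begin{itemize}
\item a CNOT from each check to its port;
\item in the first tick of a step that performs a gate, that gate;
\item in every tick of a step that measures a data wire, a CNOT from that wire to the spare port.
\end{itemize}
The sum of the two outcomes of a port is its \emph{reading}. It is the result of a $Z$ measurement of the wire that controls the port. The outcome of a measurement of $\A$ is defined as the first reading of the spare port in that step.

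The detectors are the sums of readings in consecutive ticks. They are formed for every check throughout the life of its block, and for the spare port within each measuring step. They vanish for all input states, so no wire needs to be initialised.

\emph{Frames and slots.} Give each cell Clifford operators $U_0,\dots,U_{2h+1}$, called \emph{frames}. The \emph{inner} frames $U_1,\dots,U_{2h}$ act on all wires of the cell. The \emph{outer} frames $U_0$ and $U_{2h+1}$ are products of one factor on the core of each block, and each factor is shared with the preceding or following cell of that block. We count these factors as separate frames. Replace $G$ by the sequence
\begin{equation}\label{eq:slot}
V_t=U_tG_tU_{t-1}^{-1},\qquad t=1,\dots,2h+1,
\end{equation}
where $G_{h+1}=G$ and all other $G_t$ are the identity. Where a block begins or ends, use the identity as its outer frame. The frames cancel in pairs, and outer frames commute with the port measurements. The new circuit therefore acts exactly as the bare circuit does.

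A Clifford operator on at most $2\ell$ wires is a product of $O(\ell^2)$ elementary gates~\cite{AG}, hence of $O(\ell^3)$ nearest-neighbour gates. Fix one such circuit for each operator. \emph{Slot} $t$ of a cell is this circuit for $V_t$. The first slot also contains the opening port measurements, and the last slot the closing ones. Pad every slot to exactly $A\ell^3$ layers, where $A$ is an absolute constant, so that its first and last layers are idle.

Frames are reused periodically. An outer frame depends only on the parity of its block and on its time in ticks modulo $h$. An inner frame depends only on $t$, on the tick number modulo $h$, and on whether the cell is an odd block, an even block or a double cell. A level is thus specified by finitely many frames, which will be chosen in Lemma~\ref{lem:frames}.

\emph{Induced faults.} Given a pattern on the new circuit, move each error to the end of its slot and conjugate it by the frame there. This gives Pauli errors and flipped outcomes in the bare circuit. Move these to the end of the simulated layer. What is left on checks and ports affects neither the later evolution of the data nor later readings of the spare port. The rest is a pattern on $\A$ with the same effect on the wires and outcomes of $\A$.

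\subsection{Concatenation}

Choose a large integer $\ell_1$ and define the \emph{standard levels} $j\ge1$ by
\begin{equation}
r_j=\lceil\ell_j^{3/4}\rceil,\qquad h_j=\lceil\ell_j^{1/2}\rceil,\qquad k_j=\ell_j-2r_j-1,\qquad \ell_{j+1}=2k_j^2 .
\end{equation}
Put $h_0=h_{-1}=1$ and $K=500\log_2\ell_1$. We take $\ell_1$ large in terms of $\delta$, $q$ and $A$. In particular,
\begin{equation}\label{eq:param}
k_1\ge q,\quad \ell_j^2\le\ell_{j+1}\le2\ell_j^2,\quad r_j\ge2Kh_j,\quad \prod_{j\ge1}\frac{k_j}{\ell_j}\ge1-\frac\delta4,\quad \sum_{j\ge1}\frac{2^j}{h_{j-2}}\le7 .
\end{equation}

Given a large $w$, define its \emph{height} $J$ by $\ell_{J-1}^2\le w<\ell_J^2$. We use the standard levels $1,\dots,J-1$. At level $J$ we use instead a \emph{top level} with a single block and parameters
\begin{equation}
r_*=\lceil\delta w/8\rceil,\qquad h_*=\lfloor r_*/(2K)\rfloor,\qquad k_*=\ell_*-2r_*-1 .
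\end{equation}
Here $\ell_*$ is the largest multiple of $2k_{J-1}$ not exceeding $w\prod_{j<J}k_j/\ell_j$. Let $c=\delta/(128K)$. Since $k_{J-1}\le\sqrt w$, we can fix $w_0\ge1/c$ so that all $w\ge w_0$ satisfy
\begin{equation}
J\ge3,\qquad k_*\ge(1-\delta)w\ge k_{J-1},\qquad r_*\ge\ell_*^{3/4},\qquad h_*\ge4cw .
\end{equation}

Let $\A_J$ be an idle circuit on $k_*$ wires, and let $\A_{j-1}$ be the level-$j$ simulation of $\A_j$. The physical circuit $\A_0$, with the detectors of all levels, is a \emph{segment of width $w$}. It has at most $w$ wires. A level with blocks of length $\ell$ multiplies the depth by $(k+2)h(2h+1)A\ell^3\le\ell^7$. Also $\prod_{j<J}\ell_j\le\ell_{J-1}^2\le w$. Each layer of $\A_J$ therefore becomes $\tau\le w^{14}$ physical layers.

We identify blocks, cells and slots with the physical locations that simulate them. A \emph{level-$j$ box} is one level-$j$ block during one level-$j$ step, and a level-$0$ box is a location. A level-$j$ box is partitioned into $v_j$ level-$(j-1)$ boxes. If its blocks have length $\ell$, then $v_j\le9A\ell^6$, so $3v_j\le\ell^7$.

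We consider two settings, corresponding to the two parts of Theorem~\ref{thm:line}.

\emph{Setting (a).} There is one segment, all wires of $\A_J$ are protected, and patterns avoid the first and last $\tau$ layers.

\emph{Setting (b).} Segments of widths $w_0,2w_0,\dots,2^Iw_0,\dots,2w_0,w_0$ follow one another, aligned at the left. Consecutive heights $J$ and $J'$ differ by at most one. At their junction put $m=\min(J,J')-1$, so that levels $1,\dots,m$ agree on both sides.

The leftmost level-$m$ block, and every block inside it, is \emph{continued} across the junction. That is, its wires are kept, its frames are not replaced by the identity, and its check detectors also compare the ticks on either side. All other blocks end or begin at the junction, and all other physical wires are discarded or added there. For $j\le m$, the two circuits $\A_j$ thereby join into one.

Data wires come first in a block, and the levels above $m$ have identity frames at the junction. Hence the first $q$ wires of one top circuit pass to the first $q$ wires of the next. These are the protected wires. At the two ends of the whole circuit they are the first $q$ physical wires.

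\section{Undetected Fault Patterns}\label{s:faults}

\subsection{Clusters}

Two cells, or two slots, of the same level are \emph{adjacent} if they are consecutive on a common block. The first and last cells in the life of a block are \emph{terminal}. A terminal cell of the leftmost block of its level is \emph{exposed}.

\begin{defin}
A \emph{level-$j$ cluster} of a pattern is a connected component of the level-$j$ cells that contain its physical faults. It is \emph{light} if it contains fewer than $h$ faults, where $h$ is the parameter of that level, and \emph{heavy} otherwise.
\end{defin}

We use three properties of the construction.

(P1) \emph{Slots are simulated separately.} No gate crosses the boundary of a slot, so no double cell of a lower level crosses it. Every lower-level cell therefore lies in one level-$j$ slot. A block contains an even number of blocks of each lower level, and these begin or end only when it does. Once the lower levels are fixed, the physical circuit in slot $t$ of a non-terminal cell is thus determined by $t$ and $V_t$. Physical faults in the slot amount to a Pauli error on $\A_{j-1}$ after the slot, together with flips of its outcomes. These depend only on the faults and on $t$ and $V_t$.

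(P2) \emph{A detector depends only on the faults in the two adjacent cells that it compares.} An earlier $X$ error on the controlling wire flips both readings. An earlier $X$ error on the port flips both outcomes in each cell, and earlier $Z$ errors flip nothing.

(P3) \emph{Let $\Gamma$ be a level-$j$ cluster of $f$ with no exposed cell. Every lower-level cluster that meets $\Gamma$ lies inside it and has no exposed cell. If $f$ is silent, its restriction $f_\Gamma$ triggers no detector of level at most $j$.} Indeed, adjacent lower-level cells lie in equal or adjacent level-$j$ cells, unless they straddle a junction with $m<j$. In that case they belong to a continued block, and any level-$j$ cell containing one of them is exposed. Likewise, a level-$j$ cell that contains an exposed lower-level cell is exposed. The last claim now follows from (P2).

\begin{lemma}\label{lem:geom}
At any level, a connected set of at most $h$ cells lies within two adjacent blocks and two consecutive steps. Consequently, for each fault of a heavy cluster, the $3\times3$ array of boxes centred on its box contains at least $h$ faults of that cluster.
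\end{lemma}

\begin{proof}
Two double cells sharing a block are at least $h$ ticks apart, so the set contains at most one double cell. It also spans at most $h$ ticks. For the second claim, start from the cell of the fault and add adjacent cells of the cluster until $h$ faults are included. At most $h$ cells are needed.
\end{proof}

By double counting, a pattern $f$ whose level-$i$ clusters are all heavy occupies at most $9|f|/h_i$ level-$i$ boxes. There are few such patterns.

\begin{lemma}\label{lem:count}
Fix $s\ge1$ and an ordered list of level-$j$ boxes, where level $j$ is standard or top. Consider the patterns of weight at most $s$ whose occupied level-$j$ boxes form an initial part of the list, and which occupy at most $9s/h_i$ level-$i$ boxes for each $1\le i\le j-2$. There are at most $2^{Ks}$ of them.
\end{lemma}

\begin{proof}
The number of occupied boxes does not increase with the level. So for each $1\le i\le j$, at most $9s/h_{i-2}$ level-$(i-1)$ boxes are occupied.

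For $i=j,\dots,1$, list these boxes parent by parent. Record the position of each in its parent, and one bit saying whether it is the last in that parent. There are at most $(3v_i)^{9s/h_{i-2}}$ such strings. The strings determine the support, and each fault has seven possible values.

By Eq.~\eqref{eq:param}, the block length $\ell$ at level $i$ satisfies $\log_2\ell\le2^i\log_2(2\ell_1)$. This also holds for a top level, since $\ell_*<\ell_J^2$. The binary logarithm of the number of patterns is therefore at most
\begin{equation}
s\Big(3+63\log_2(2\ell_1)\sum_{i\ge1}\frac{2^i}{h_{i-2}}\Big)\le Ks .
\end{equation}
\end{proof}

\subsection{Choice of Frames}

\begin{lemma}\label{lem:frames}
The frames can be chosen so that the following holds at every level $j$, in all the circuits above. Let the faults of $g$ form one light level-$j$ cluster with no terminal cell, and let all lower-level clusters of $g$ be heavy. If $g$ triggers no level-$j$ detector, then it has no effect on the wires or outcomes of $\A_j$.
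\end{lemma}

\begin{proof}
We choose the standard levels in increasing order, and each top level after the levels beneath it. Suppose the levels below $j$ are fixed. Write $k,r,h,\ell$ for the parameters of level $j$, and draw its frames independently and uniformly from their Clifford groups.

\emph{1. The number of cases.} By Lemma~\ref{lem:geom}, the cluster lies in a $2\times2$ array of level-$j$ boxes. Its \emph{context} consists of the parity of the left block and the operation of $\A_j$ in each of the four boxes. There are at most $2(5\ell)^4$ contexts. For each context, Lemma~\ref{lem:count} leaves at most $15\cdot2^{Kh}$ patterns $g$, where the factor $15$ selects the occupied boxes. The layout of the cells and slots at level $j$ does not depend on the level-$j$ frames. Nor does the family counted by Lemma~\ref{lem:count}, which is defined by the positions of the boxes alone. Fix a context and a pattern $g$ of this family whose faults form one light cluster.

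\emph{2. Runs.} A \emph{run} is a connected component of the level-$j$ slots that contain faults of $g$. It has fewer than $h$ slots. The cluster spans at most $h-1$ ticks on at most two adjacent blocks, so periodicity identifies none of its frames. The frames bordering different runs are therefore distinct independent variables.

Call a run \emph{inner} if it is bordered only by inner frames, and \emph{outer} otherwise. A run that contains a middle slot $t=h+1$ is inner, because it is too short to reach either end of the cell.

We describe the effect of each run in the bare circuit. For an inner run $R$, let $E_R$ be the product of its errors, moved to the end of the run. This is a Pauli operator on all wires of the cell. An outer run contains no operator $G$. For each block $B$ that it meets, let $E_{R,B}$ be the product of its errors on the core of $B$. We call the operators $E_R$ and $E_{R,B}$ the \emph{net errors}.

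\emph{3. Each net error is trivial or uniformly random.} Let $R$ be inner, and let $W$ be an independent uniform Clifford operator on the cell. If $R$ omits the middle slot, replace every frame $U$ that borders a slot of $R$ by $UW$. If $R$ contains the middle slot, use $UW$ after that slot and $UG^{-1}WG$ before it.

This substitution preserves the joint law of the frames. By Eq.~\eqref{eq:slot}, it also preserves $V_t$ for every slot of $R$. By (P1), the Pauli error after each of these slots is unchanged. Only the frames by which we conjugate the errors have changed, so $E_R$ becomes $W^{-1}E_RW$. The other runs are unaffected.

If $R$ is outer and meets $B$, take $W$ uniform on the core of $B$. Replace $U$ by $UW$ for every frame that acts on $B$ and borders a slot of $R$. Again the law of the frames and the operators $V_t$ in $R$ are preserved. Now $E_{R,B}$ becomes $W^{-1}E_{R,B}W$, and all other net errors are unchanged.

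Let $x_B\in\mathbb F_2^r$ be the $X$-part, on the checks of $B$, of the product of all net errors. A uniform Clifford operator on $u$ qubits maps any nontrivial Pauli operator to a uniform nontrivial one. The chance that the result has a prescribed $X$-part on $r$ given qubits is at most $2^{-r}4^u/(4^u-1)\le2^{1-r}$. Thus, for each net error $E$ defined on wires that include the core of $B$,
\begin{equation}
\Pr\left[E\text{ is nontrivial and }x_B=0\right]\le2^{1-r}.
\end{equation}

There are at most $2h$ net errors, and we select one such block for each. Since $r\ge2Kh$ and $r\ge\ell^{3/4}$, the total probability of these events over all contexts and patterns is at most
\begin{equation}
2(5\ell)^4\cdot15\cdot2^{Kh}\cdot2h\cdot2^{1-r}\le\ell^6\,2^{-r/2}<1 .
\end{equation}
Fix frames for which none of the events occurs.

\emph{4. Conclusion.} Let $g$ satisfy the hypotheses. Checks act only as controls, so their $X$ errors persist unchanged in the bare circuit. The sum of all detectors of a check compares its first and last readings. As $g$ has no fault in a terminal cell, these sums equal the bits of $x_B$. Hence $x_B=0$ for every $B$, and every net error is trivial.

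Only port errors and flipped port outcomes from outer runs remain. A $Z$ error on a port is not separated from the nearest port measurement by any gate, so it contributes only a phase. An $X$ error on a port commutes with $G$. The sole effect of $g$ on the data and readings is therefore to flip readings in the cells of its cluster.

The detectors of a measuring step force all $h$ readings of its spare port to be flipped together. The cluster has fewer than $h$ cells, so none of them is flipped. The wires and outcomes of $\A_j$ are unaffected.
\end{proof}

\begin{lemma}\label{lem:critical}
In settings (a) and (b), every light cluster of a critical pattern contains an exposed cell.
\end{lemma}

\begin{proof}
Suppose that a critical pattern $f$ has a light cluster $\Gamma$ with no exposed cell, and take one of least level $j$. By (P3) and minimality, all lower-level clusters of $f_\Gamma$ are heavy, and $f_\Gamma$ triggers no detector of level at most $j$.

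If $\Gamma$ has no terminal cell, Lemma~\ref{lem:frames} shows that $f_\Gamma$ has no effect on $\A_j$. It then triggers no higher detector and is harmless.

Otherwise we are in setting (b), and $\Gamma$ contains a terminal cell of a block that is not leftmost. In every segment, the first and last layers of $\A_j$ are idle. Since $\Gamma$ has fewer than $h$ cells, it lies within the first or last step of this one block. So $f_\Gamma$ induces a Pauli error on unprotected wires of $\A_j$, either just after they are introduced or just before they are discarded. Their state is arbitrary at those times. Again $f_\Gamma$ triggers no higher detector and is harmless.

In both cases $f_\Gamma$ is nonzero and silent, so $f=f_\Gamma$ by irreducibility. This contradicts the harmfulness of $f$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:line}}

By (P2), every detector depends on at most two consecutive top-level boxes, even at a junction. An irreducible pattern therefore occupies a consecutive sequence of top-level boxes.

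\begin{proof}[Proof of part (a)]
No fault lies in a terminal cell. By Lemma~\ref{lem:critical}, all clusters of a critical pattern are heavy, and so its weight $s$ is at least $h_*\ge4cw$. There are at most $T$ choices for its first top-level box. By Lemmas~\ref{lem:geom} and~\ref{lem:count}, there are at most $T2^{Ks}$ critical patterns of weight $s$. Choose $p_0$ so that $2^{K+1}\sqrt p\le p^{1/4}/2$. Lemma~\ref{lem:peierls} bounds the failure probability by
\begin{equation}\label{eq:sum}
T\sum_{s\ge h_*}\big(p^{1/4}/2\big)^s\le Tp^{h_*/4}\le Tp^{cw}.
\end{equation}
\end{proof}

\begin{proof}[Proof of part (b)]
\emph{1. Counting.} We claim that at most $2^{K'\!s}$ critical patterns of weight $s$ have a prescribed first top-level box, where $K'$ depends only on $\delta$ and $q$. There are at most $2^s$ ways to divide the weight among the consecutive segments met.

Consider a segment of height $J$ other than the first and last of the circuit. The leftmost blocks of levels $i\le J-2$ are continued at both of its junctions. A light level-$i$ cluster that meets the segment spans at most two steps, so it cannot contain an exposed cell. By Lemma~\ref{lem:critical}, all level-$i$ clusters that meet the segment are heavy.

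Let $s^+$ be the weight in this segment and its two neighbours. By Lemma~\ref{lem:geom}, at most $9s^+/h_i$ level-$i$ boxes of the segment are occupied. Lemma~\ref{lem:count} leaves at most $2^{Ks^+}$ choices for the pattern there. The numbers $s^+$ sum to at most $3s$.

In the first and last segments, a top-level box has a fixed number $V$ of locations. Listing the faults box by box gives at most $(21V)^{s'}$ choices for weight $s'$. This proves the claim. Put $\theta=2^{K'+1}\sqrt p$, and reduce $p_0$ so that $\theta\le p^{1/4}/4$.

\emph{2. Patterns that reach the end of a segment.} Suppose a critical pattern of weight $s$ has a fault in a given terminal top-level cell. There are then at most $s$ choices for its first top-level box. If the segment is neither first nor last, the level-$(J-2)$ cluster of that fault is heavy. Since the width satisfies $w<\ell_J^2\le(2\ell_{J-2})^8$, this gives $s\ge h_{J-2}\ge w^{1/16}/2$. In the first and last segments we use $s\ge1$.

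Each width $w_i=2^iw_0$ occurs at most twice, and $s\theta^s\le(2\theta)^s$. These patterns therefore contribute at most
\begin{equation}
4\sum_{s\ge1}(2\theta)^s+4\sum_{i\ge1}\ \sum_{s\ge w_i^{1/16}/2}(2\theta)^s=O(\theta)
\end{equation}
to the sum in Lemma~\ref{lem:peierls}, independently of the number of segments.

\emph{3. Other patterns.} Every other critical pattern lies in one segment and has only heavy top-level clusters. As in Eq.~\eqref{eq:sum}, a segment of width $w_i$ and depth $T_i$ contributes at most $T_ip^{cw_i}$.

\emph{4. Choice of depths.} Let $D_i=p^{-cw_i/2}$, so that $D_{i+1}=D_i^2$. Reduce $p_0$ so that $D_i\ge w_i^{14}$ for all $i$. Let $I$ be the least index with $D_I\ge L/16$. For $i<I$, choose an admissible depth $T_i\in[D_i,2D_i]$. These segments have total depth at most $4\sum_{i<I}D_i\le L/2$.

Make the middle segment as long as possible subject to the total depth being $T\le L$. We have $w_I=O(\ln L)$, so $w_I^{14}\le L/2$ for $L\ge L_0$. The middle segment is thus nonempty, and $T\ge L/2$.

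Every segment has $T_i\le16D_i$. Since $cw_0\ge1$, the contributions of step 3 sum to at most $32\sum_iD_i^{-1}=O(\sqrt p)$. The failure probability is $O(\sqrt p)$, which is at most $p^{1/4}$ for small $p_0$.

Finally, a layer in a segment of width $w_i$, with $i\ge1$, has $t'\ge D_{i-1}$. Hence $w_i\le4\ln t'/(c\ln(1/p))$, which is the required bound on the width.
\end{proof}

\section{End-to-End Performance}\label{s:net}

\subsection{From Links to Circuits}

\begin{lemma}\label{lem:link}
Let $0<R<\mc C_e$. There is $c_1>0$ such that, for all large $n$, $n$ uses of the link produce $\lceil nR\rceil$ Bell pairs subject to a random Pauli error. The error is nontrivial with probability at most $e^{-c_1n}$.
\end{lemma}

\begin{proof}
Fix $R'\in(R,\mc C_e)$ and a small $\epsilon>0$. Some protocol with $n_1$ uses produces $u\ge n_1R'$ Bell pairs with infidelity at most $\epsilon$. A Pauli twirl turns its noise into a random Pauli error. Repeat the protocol $M=\lfloor n/n_1\rfloor$ times. Except with probability $e^{-\epsilon M/3}$, at most $2\epsilon M$ repetitions are in error. There are at most $2^{M(H(2\epsilon)+4\epsilon u)}$ such errors, where $H$ is the binary entropy.

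In hashing~\cite{BDSW}, each sacrificed pair reveals a parity that distinguishes two candidate errors with probability $1/2$, unless they already agree on the remaining pairs. Sacrifice $\lceil M(H(2\epsilon)+5\epsilon u)\rceil$ pairs. The remaining error is then identified except with a further probability $2^{-\epsilon uM}$. The limiting rate is at least $R'(1-H(2\epsilon)-5\epsilon)$, which exceeds $R$ for small $\epsilon$.
\end{proof}

We apply this lemma independently to each link. Next we spread a line circuit over a grid, as in Refs.~\cite{Perseguers,Mazurek,HK}. \emph{Site} $(t,i)$ performs the operation of layer $t$ on wire $i$, and teleports the wire to site $(t+1,i)$ using one Bell pair. A CNOT uses one Bell pair between sites $(t,i)$ and $(t,i+1)$~\cite{EJPP}. All corrections are Pauli operators and the circuit is non-adaptive, so they can be tracked classically. The sites therefore act simultaneously, each on at most four qubits, and send their outcomes to the decoder.

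A Pauli error on one of the Bell pairs, or within one site, amounts to faults at a bounded number of nearby locations. The following lemma converts such errors into circuit noise.

\begin{lemma}\label{lem:noise}
Suppose every fault has a cause, and any $s$ given causes all occur with probability at most $\epsilon^s$. Let each cause affect at most $\kappa$ locations, and each location be affected by at most $\kappa$ causes. If $\kappa\epsilon\le1$, the noise has strength $(\kappa\epsilon)^{1/\kappa^2}$.
\end{lemma}

\begin{proof}
From any set $S$ of locations, greedily select at least $|S|/\kappa^2$ whose sets of causes are pairwise disjoint. Take a union bound over the choice of one cause for each selected location.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noisy}]
Use Theorem~\ref{thm:line}(b) with $q=1$, and give each site its own node. The input is half of a Bell pair prepared at site $(1,1)$. By Lemma~\ref{lem:noise}, the circuit noise has strength $p^{\Omega(1)}$. Faults on the retained half add $O(p)$ to the error.
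\end{proof}

\subsection{Corridors}

\begin{proof}[Proof of Theorem~\ref{thm:corridor}]
Create $m=\lceil(1-\delta/2)n\mc C\rceil$ Bell pairs on every link by Lemma~\ref{lem:link}. Take $w_0$ from Theorem~\ref{thm:line} with parameter $\delta/2$. If $w<w_0$, swap entanglement along each chain. The error is at most $w_0Le^{-c_1n}$, which has the required form.

If $w\ge w_0$, run $m$ copies of the circuit of Theorem~\ref{thm:line}(a), each using at most one pair per link. Alice feeds halves of Bell pairs into the protected wires and performs the first $\tau+1$ layers herself. The $L-1$ columns of repeaters perform one layer each. Bob performs the remaining layers, of which there are at least $\tau$. A depth $T\le L+3\tau\le4Lw^{14}$ suffices, and the first and last $\tau$ layers are free of faults.

By Lemma~\ref{lem:noise}, each copy sees noise of strength $e^{-c_2n}$ for some $c_2>0$. A union bound over the copies gives error at most $4mLw^{14}e^{-cc_2nw}$. For large $n$ this is at most $Le^{-cc_2nw/2}$, uniformly in $w$. The number of ebits is at least $m(1-\delta/2)w\ge(1-\delta)nw\mc C$.
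\end{proof}

\subsection{Lattices}

\begin{proof}[Proof of Theorem~\ref{thm:lattice}]
Write $F=\mc C^m$. Isolating a user shows that $F$ is bounded by a constant of the lattice. We run
\begin{equation}
m=\lceil(1-\delta)nF/q\rceil
\end{equation}
copies of the circuit of Theorem~\ref{thm:line}(b), where $q$ is a large constant chosen below. In this proof, $\kappa_0$ denotes a sufficiently large constant that depends only on the lattice. By periodicity and connectedness, nodes at bounded distance are joined by paths of bounded length.

\emph{1. Embedding the circuit.} Let $\bs u$ be a unit vector normal to $\bs b-\bs a$. Assign site $(t,i)$ to a node nearest to
\begin{equation}
\bs a+\frac tT(\bs b-\bs a)+i\,\bs u .
\end{equation}
Since $1\le L/T\le2$, neighbouring sites are at bounded distance, and each bounded region contains boundedly many sites. Join neighbouring sites by paths of bounded length, and obtain their Bell pairs by swapping. Each link lies on at most $\kappa_0$ of these paths, so the copies together use at most $\kappa_0m$ of its pairs.

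\emph{2. Connecting the users.} Alice must deliver $m$ qubits to each of the sites $(1,1),\dots,(1,q)$. Merge all nodes farther than $q$ from $\bs a$ into one sink. For large $L$ the sink contains $\bs b$, so every cut between $\bs a$ and the sink has capacity at least $F$. By the max-flow min-cut theorem there is a flow of value $F$. Decompose it into $O_q(1)$ paths $\omega$ with weights $\phi_\omega$.

For each $\omega$ and each $i\le q$, send a share $\phi_\omega/q$ along $\omega$ to its first node at distance at least $i$ from $\bs a$. From there, send it to site $(1,i)$ along a simple path that stays within bounded distance of the circle of radius $i$ about $\bs a$.

The first parts of these routes load a link $e$ by at most $\mc C_e$. Each circle carries a total of $F/q$, and each link is near at most $\kappa_0$ circles. The total load on $e$ is therefore at most $\mc C_e+\kappa_0F/q$. Multiply each share by $(1-\delta)n$ and round up. Every input site then receives at least $m$ qubits. Connect the sites $(T,1),\dots,(T,q)$ to Bob in the same way. For large $L$, the two sets of access routes are disjoint.

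\emph{3. Loads.} Choose $q$ so that $\kappa_0F/q\le\delta\mc C_e/8$ for all links and all user pairs. The number of pairs needed on link $e$ is at most
\begin{equation}
(1-\delta)n\mc C_e+2\kappa_0nF/q+O_q(1)\le(1-\delta/2)n\mc C_e
\end{equation}
for large $n$. There are finitely many types of link, so Lemma~\ref{lem:link} supplies these pairs with a common $c_1$.

\emph{4. Errors and width.} The access routes contain $O_q(1)$ links, so they are all perfect except with probability $O_q(e^{-c_1n})$. By Lemma~\ref{lem:noise}, each copy of the circuit sees noise of strength $p=e^{-c_2n}$. The total error is at most
\begin{equation}
O_q(e^{-c_1n})+m\,e^{-c_2n/4},
\end{equation}
which is exponentially small in $n$, uniformly in $L$. The protocol delivers $mq\ge(1-\delta)nF$ ebits. Since $\ln(1/p)=c_2n$, the width bound in Theorem~\ref{thm:line}(b) gives Eq.~\eqref{eq:profile}. The access routes lie within a constant distance of the users.
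\end{proof}

\section{Necessity of Logarithmic Cut Growth}\label{s:conv}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Draw all random displacements in advance, hidden from the parties. Those belonging to one cut-set form a vector $\xi\in\mathbb R^{2nw}$, after padding with unused coordinates. Its law $\mu$ is Gaussian with variance $\sigma^2$ in each coordinate, and the $M$ vectors are independent.

Let $\nu$ be the corresponding law with variance $1$. A random displacement of variance $1$ is the same channel as heterodyne detection followed by the preparation of a coherent state, so it breaks entanglement. Suppose the vector of one cut has law $\nu$, independently of the others. Then the state stays separable across that cut throughout any protocol.

Set $\Omega=\{\xi:|\xi|^2\le\sigma^2\ln M\}$ and $\epsilon=2^{nw}M^{-\sigma^2/4}$. We may assume $\epsilon<1/2$, since otherwise there is nothing to prove. As $\mathbb E_\nu\,e^{|\xi|^2/4}=2^{nw}$, Markov's inequality gives $\nu(\Omega)\ge1-\epsilon$. On $\Omega$ we have
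\begin{equation}
\frac{d\nu}{d\mu}\le e^{|\xi|^2/(2\sigma^2)}\le\sqrt M .
\end{equation}
Hence $\mu=\lambda\,\nu(\,\cdot\mid\Omega)+(1-\lambda)\mu'$ for some law $\mu'$, where $\lambda=\nu(\Omega)/\sqrt M\ge1/(2\sqrt M)$.

Generate each vector by first choosing a component of this mixture. Except with probability $(1-\lambda)^M\le e^{-\sqrt M/2}$, some cut uses the first component. Condition on the choices, and at the first such cut replace $\nu(\,\cdot\mid\Omega)$ by $\nu$. This changes the output by at most $\epsilon$ in trace distance and makes it separable. Finally, $e^{-\sqrt M/2}\le M^{-1/4}\le\epsilon$, so the total distance is at most $2\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:growth}]
The closed discs define $M=\lceil t/d\rceil$ cuts between the users. Their cut-sets are disjoint, because no link is longer than $d$. Let $w$ be the size of the $\lceil M/2\rceil$th smallest cut-set.

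A Bell pair has trace distance at least $1/2$ from every separable state. Applying Theorem~\ref{thm:converse} to the $\lceil M/2\rceil$ smallest cuts therefore gives $2^{nw+1}(M/2)^{-\sigma^2/4}\ge1/4$. It follows that
\begin{equation}
nw+3\ge\frac{\sigma^2}{4}\log_2\frac{t}{2d},
\end{equation}
and at least half of the cuts have at least $w$ links. Taking $t=L$ and summing over the disjoint cut-sets gives $\Omega(n^{-1}L\ln L)$ links. If the degree is bounded, the same lower bound holds for the number of nodes.
\end{proof}

\end{document}
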